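# EMPIRICAL RISK MINIMIZATION CANNOT HIDE A REPLACED SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent generalization bounds multiply a stability parameter by the information that two neighboring hypotheses carry about the sample in which their training sets differ. We ask whether this information can be small for empirical risk minimization (ERM). For every loss, regularizer, data distribution and sample size $n\ge2$, we show that it is at least $p/96$ nats, where $p$ is the probability that the replacement changes the output. The leak is found with four loss evaluations: when $p=1$, comparing loss changes tells the replaced sample from a fresh one with probability at least $13/24$. This universal constant is optimal. It rises to $2/3$ for smooth convex losses with enough regularization. The proof rests on a combinatorial obstruction involving two training samples. The second sample is indispensable, since for $n=1$ we construct minimizers with $p$ close to one and arbitrarily small information.

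## 1 INTRODUCTION

Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from $P_Z$, and let a learning algorithm return $W=\mathcal A(S,R)$, where $R$ is an independent seed. Replacing $Z_i$ by an independent copy $Z_i'$ gives a training set $S'$ and the *neighboring hypothesis* $W_i'=\mathcal A(S',R)$. For a loss $\ell$, write

$$\Delta(z):=\ell(W_i',z)-\ell(W,z).$$

If the algorithm ignores the order of its samples, its expected generalization error is $\overline{\rm gen}=\mathbb E[\Delta(Z_i)]$.

Stability arguments control this expectation through the size of $\Delta$ (Bousquet & Elisseeff, 2002). Building on Wang & Mao (2023), Anonymous (2027) adds an information factor:

$$\overline{\rm gen}\le\beta\sqrt{2I(W;Z_i|W_i')},\qquad \overline{\rm gen}\le\beta\sqrt{I_{\chi^2}(W;Z_i|W_i')}.\tag{1}$$

Here $\beta$ is a sub-Gaussian parameter of $\Delta$ at a fresh point in the first bound, and its root mean square in the second. If the information vanished as $n$ grows, these bounds would decay faster than $\beta$. In the three estimation problems used to illustrate (1), however, the information stays of constant order. All three use ERM. This suggests a question:

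*Is there any learning problem in which the empirical risk minimizer responds to a replacement without revealing the replaced sample?*

The answer is no. With $p:=\Pr[W\ne W_i']$, every ERM trained on $n\ge2$ samples satisfies

$$I(W;Z_i|W_i')\ge\frac p{96}.\tag{2}$$

No convexity, smoothness, moment or dimension condition is needed.

The mechanism is easy to see in Gaussian mean estimation. There $\Delta$ is affine, and its slope has the sign of $Z_i-Z_i'$. A fresh point $Y$ therefore satisfies $\Delta(Y)<\Delta(Z_i)$ unless $Z_i$ is the median of $Z_i,Z_i',Y$. Choosing the point with the larger loss change identifies $Z_i$ with probability $2/3$, however large $n$ is. We prove that a quarter of this advantage over guessing survives in every learning problem with $p=1$, and that no larger fraction does.

Our contributions are as follows.

- We give a guarantee for the loss-change comparison that holds in every problem (Theorem 1), with the optimal constant (Example 2). It extends to algorithms that do not minimize exactly.
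- We deduce (2) and its analogues for other $f$-informations (Theorem 2). For ERM, the information factor in (1) improves on an elementary uniform stability bound by a factor of less than 7 (Corollary 1).
- We improve the constant for large $n$ (Theorem 3) and for smooth problems (Theorem 4).
- For $n=1$ and uniform data, we find the exact infimum of the information. It tends to zero as the alphabet grows (Theorem 5).

## 2 RELATED WORKS

**Lower Bounds on Information.** Accurate learners must retain information about their data in particular problems. This is known for thresholds (Bassily et al., 2018) and for stochastic convex optimization (Livni, 2023; Attias et al., 2024). Yueksel (2026) obtains such bounds from loss differences alone, for linear predictors in dimension at least of order $n$. These results concern one hypothesis and broad classes of learners, but they choose the problem and a worst-case distribution. Ours concerns two neighboring minimizers and holds for each problem and each distribution.

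**Inference from Model Updates.** The test we analyze is known. Gao et al. (2022) use loss changes to infer which record was deleted. Jagielski et al. (2022) use them under the name ScoreDiff and analyze them for means and medians. Hui et al. (2023) study modified records experimentally. The closest general statement is Lemma 3.4 of Gao et al.: under ERM, a deletion does not raise the average loss of the retained records or lower the loss of the deleted one. A statement about averages does not bound the probability that a comparison succeeds, because rare large changes can determine the average. We know of no earlier lower bound on this probability that is valid for all losses and distributions.

**Combinatorial Tools.** Identity (6) below is a discrete form of the three-point identity for Bregman divergences (Chen & Teboulle, 1993). Averaging over small configurations is a standard device in extremal combinatorics (Katona et al., 1964). Our construction for $n=1$ uses the random sequences of Gravin et al. (2022), and borrows their idea of drawing gaps uniformly at exponentially separated scales.

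## 3 PRELIMINARIES

Spaces are standard Borel, all maps and relations are measurable, and logarithms are natural. We write $[N]=\{1,\dots,N\}$ and set $\operatorname{sgn}0=0$. Since $W_i'$ is independent of $Z_i$,

$$I_f(W;Z_i|W_i')=D_f\big(P_{W,W_i',Z_i}\,\|\,P_{W,W_i'}P_{Z}\big).$$

The choices $f(x)=x\log x$ and $f(x)=(x-1)^2$ give $I$ and $I_{\chi^2}$.

**Definition 1** (ERM). *Fix a real-valued regularizer $\rho$, possibly zero, and a total order $\prec$ on $\mathcal W$. Let*

$$F_S(w):=\rho(w,R)+\sum_{j=1}^n\ell(w,Z_j).$$

*We say that $w$* beats *$w'$ under $F_S$ if $F_S(w)<F_S(w')$, or if the two values are equal and $w\prec w'$. An algorithm is an* ERM *if its output always beats every other hypothesis.*

The order matters only when minimizers are not unique. It allows, for instance, the 0–1 loss over a finite class and minimum-norm interpolation. An algorithm is *symmetric* if, for each seed, its output is invariant under permutations of $S$. Every ERM is symmetric.

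**Definition 2** (Change and Inversion Probabilities). *For a symmetric algorithm,*

$$p:=\Pr[W\ne W_i'],\qquad q:=\Pr[W_i'\text{ beats }W\text{ under }F_S].$$

Every ERM has $q=0$.

**Definition 3** (Advantage). *For an independent $Y\sim P_Z$ and an index $j\ne i$,*

$$\mathrm{adv}:=\mathbb E\operatorname{sgn}\big(\Delta(Z_i)-\Delta(Y)\big),\qquad \mathrm{adv}_{\rm in}:=\mathbb E\operatorname{sgn}\big(\Delta(Z_i)-\Delta(Z_j)\big).$$

Suppose an observer receives $Z_i$ and $Y$ in random order and selects the one with the larger $\Delta$, tossing a coin on ties. The observer finds $Z_i$ with probability $(1+\mathrm{adv})/2$. The quantity $\mathrm{adv}_{\rm in}$ has the same meaning when the competitor is a retained training sample.

## 4 LOWER BOUNDS FOR NEIGHBORING MINIMIZERS

### 4.1 A Four-Point Inequality

We begin with a deterministic statement. Fix points $z_1,\dots,z_4$, a real function $G$ on $\mathcal W$, and a real-valued loss. Attach an arbitrary hypothesis $w_{ta}=w_{at}$ to each pair of labels, and let

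$$F_{ta}:=G+\ell(\cdot,z_t)+\ell(\cdot,z_a).$$

A permutation $(t,a,b,y)$ of $[4]$ describes an experiment in which $z_t$ is retained, $z_b$ is replaced by $z_a$, and $z_y$ is the fresh point. Its *score* is

$$\sigma(t,a,b,y):=\operatorname{sgn}\big(\ell(w_{ta},z_b)-\ell(w_{tb},z_b)-\ell(w_{ta},z_y)+\ell(w_{tb},z_y)\big).$$

Call the permutation *defective* if $w_{ta}$ beats $w_{tb}$ under $F_{tb}$, or $w_{tb}$ beats $w_{ty}$ under $F_{ty}$.

**Lemma 1.** *If $d$ of the 24 permutations are defective, then*

$$\sum_{(t,a,b,y)}\sigma(t,a,b,y)\ \ge\ 2\cdot\mathbb 1\{\text{the six hypotheses are not all equal}\}-2d.\tag{3}$$

The proof is in Appendix B. For a fixed retained point, the six scores can cancel even under exact minimization. Cancellation among distinct hypotheses forces a cyclic ordering of certain excess objective values. These orderings cannot occur for all four retained points, because each hypothesis serves both of its training samples.

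### 4.2 A Universal Advantage

Averaging Lemma 1 gives our main result, proved in Appendix C.

**Theorem 1.** *For $n\ge2$, every symmetric algorithm satisfies*

$$\min\{\mathrm{adv},\mathrm{adv}_{\rm in}\}\ge\frac p{12}-4q.$$

*In particular, for an ERM with $p=1$, the comparison succeeds with probability at least $13/24$.*

Global optimality is not needed. It suffices that the output usually fits its own training set better than its neighbor does. Some condition of this kind is necessary. Let $P_Z$ be uniform on a large finite set, and let the seed assign an independent uniform hypothesis in $[0,1]$ to every multiset. Then $p$ is close to one, yet $(W,W_i')$ is independent of $Z_i$.

### 4.3 Bounds on Mutual Information and $f$-Information

**Theorem 2.** *Every symmetric algorithm with $p>0$ satisfies*

$$I(W;Z_i|W_i')\ge\frac{3\,\mathrm{adv}^2}{2p},\qquad I_{\chi^2}(W;Z_i|W_i')\ge\frac{3\,\mathrm{adv}^2}{p}.\tag{4}$$

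*For an ERM with $n\ge2$, these informations are therefore at least $p/96$ and $p/48$. Moreover, for each strictly convex $f$ there is a constant $\kappa_f>0$, depending only on $f$, such that every such ERM has $I_f(W;Z_i|W_i')\ge\kappa_f\,p$.*

The proof is in Appendix D. Substituting into (1) gives the following.

**Corollary 1.** *For an ERM with $n\ge2$, both right-hand sides in (1) are at least $\beta\sqrt{p/48}$.*

If $\beta$ is a strong uniform stability parameter, meaning $|\Delta|\le\beta$ everywhere, then $\overline{\rm gen}\le\beta p$ holds directly. With this $\beta$, the bounds (1) gain at most a factor $\sqrt{48}<7$. For ERM, any gain in rate from (1) must thus come from the weaker stability notions that it admits.

### 4.4 Large Samples and Smooth Losses

Let $\pi_m$ be the largest fraction of the triples of an $m$-set that can be selected without selecting all four triples of any 4-set. Determining $\pi_m$ is Turán's tetrahedron problem.

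**Theorem 3.** *Every ERM with $n\ge2$ satisfies $\mathrm{adv}\ge(p-\pi_{n+2})/3$.*

Jeong et al. (2026) prove $\lim_m\pi_m<0.557789$. Hence, when $p=1$, the success probability exceeds $0.573$ for all $n$ above an absolute constant.

Regularity removes the cyclic orderings entirely. Call an ERM *balanced* if all neighboring training sets with distinct outputs satisfy

$$0<F_S(W_i')-F_S(W)<2\big(F_{S'}(W)-F_{S'}(W_i')\big).\tag{5}$$

**Theorem 4.** *A balanced ERM with $n\ge2$ satisfies*

$$\mathrm{adv}\ge \frac p3,\qquad I(W;Z_i|W_i')\ge \frac p6,\qquad I_{\chi^2}(W;Z_i|W_i')\ge \frac p3.$$

*The following conditions suffice for balance. The space $\mathcal W$ is Euclidean and $\rho(w)=\frac{n\lambda}2\|w\|^2$ with $\lambda>0$. Each $\ell(\cdot,z)$ is convex and $L_1$-Lipschitz, with a Hessian that is bounded by $L_2$ and $L_3$-Lipschitz in operator norm. Finally, $n>L_2/\lambda+2L_1L_3/\lambda^2$.*

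Theorems 3 and 4 are proved in Appendices E and F.

## 5 TIGHTNESS OF THE PROPOSED BOUNDS

### 5.1 Estimating the Gaussian Mean

**Example 1.** *Let $Z_j\sim\mathcal N(\mu,1)$, $\ell(w,z)=(w-z)^2$ and $\rho=0$.*

Both objective differences in (5) equal $n(W-W_i')^2$, so the sample mean is balanced. The calculation in Section 1 gives $p=1$ and $\mathrm{adv}=1/3$. The advantage in Theorem 4 is therefore optimal for every $n\ge2$. The information equals $\frac12\log\frac{2n-1}{n-1}$ (Anonymous, 2027), which tends to $0.347$, against our general bound of $1/6$.

### 5.2 Sorting the Sample

**Example 2.** *Let $P_Z$ be uniform on $[N]$ and let $\mathcal W=[N]^n$. Set*

$$\ell(w,z)=\sum_{j=1}^n\Big(\epsilon^jz\,\mathbb 1\{z<w_j\}+\eta\,\mathbb 1\{z=w_j\}\Big),$$

$$\rho(w)=-\sum_{j=1}^n\epsilon^j\Big(\frac{w_j}{2N}+\sum_{k<j}w_k\mathbb 1\{w_k<w_j\}\Big).$$

For suitably small $\epsilon,\eta>0$, the unique minimizer is the sorted sample. Appendix G shows that, as $N\to\infty$,

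$$p\to1,\qquad \mathrm{adv}\to\frac13-\frac1{n+2}.$$

At $n=2$ the limit is $1/12$. The constants $1/12$ and $13/24$ in Theorem 1 therefore cannot be increased.

This remains true for unregularized linear losses. One can add $\rho/n$ and a constant to $\ell$, and then extend the loss linearly to the simplex over $\mathcal W$. Neither step changes a comparison.

### 5.3 A Single Training Sample

One might expect (2) to follow from optimality with respect to the replaced sample alone. The next result, proved in Appendix H, rules this out for every possible test.

**Theorem 5.** *Let $n=1$ and let $P_Z$ be uniform on $N\ge3$ points. Over all hypothesis spaces, losses, seed-dependent regularizers and ERMs with $p>0$,*

$$\inf\frac{I(W;Z_1|W_1')}{p}=\log\frac N{N-1}.$$

*The infimum is approached with $p=1-1/N$.*

A positive universal lower bound on $I/p$ thus exists exactly when $n\ge2$.

## 6 LIMITATIONS AND FUTURE WORKS

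The constant $13/24$ is optimal over all $n\ge2$, but we have not found the optimum for each $n\ge3$. As $p\to1$, the smallest advantage lies between $(1-\pi_{n+2})/3$ and $\frac13-\frac1{n+2}$. We do not claim that the information constant $1/96$ is optimal. For randomized algorithms, our results use the shared seed of (1), and they do not cover retraining with independent noise. Deletion without replacement also falls outside the argument.

## A PREREQUISITE LEMMAS

**Lemma 2** (Donsker–Varadhan). *For bounded $g$, $D_{\rm KL}(P\|Q)\ge\mathbb E_P[g]-\log\mathbb E_Q[e^g]$.*

The next two results are used only for Theorem 5.

**Lemma 3** (Gravin et al., 2022, Lemma 2.4). *For every $m$ and $\varepsilon>0$, there is a bounded random sequence of positive integers $e_1<\dots<e_m$ such that any two subsequences of equal length have laws within $\varepsilon$ in total variation.*

**Lemma 4** (Alicki & Fannes, 2004). *For $Z\in[N]$ and finitely valued $X$, the conditional entropy $H(Z|X)$ is uniformly continuous in the joint law under total variation. The modulus of continuity depends only on $N$.*

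## B PROOF OF LEMMA 1

**Removing ties.** On the finitely many hypotheses involved, add to $G$ a small positive multiple of the rank under $\prec$. Scores are unchanged, and beating now means having a strictly smaller objective. Define

$$\Phi_{ta}:=F_{ta}(w_{ta}),\qquad D_t(a,b):=F_{tb}(w_{ta})-\Phi_{tb}.$$

Then $D_t(a,b)=0$ exactly when $w_{ta}=w_{tb}$. A permutation $(t,a,b,y)$ is defective exactly when $D_t(a,b)<0$ or $D_t(b,y)<0$.

We have $D_t(a,y)-D_t(b,y)=F_{ty}(w_{ta})-F_{ty}(w_{tb})$. Subtracting this from $D_t(a,b)$ cancels $G$ and the loss at $z_t$, so

$$\sigma(t,a,b,y)=\operatorname{sgn}\big(D_t(a,b)+D_t(b,y)-D_t(a,y)\big).\tag{6}$$

*Face $t$* consists of the six permutations starting with $t$. It is *constant* if its three hypotheses $w_{ta},w_{tb},w_{ty}$ coincide. It is *cyclic* if the other three labels can be named so that

$$D_t(a,y)>D_t(a,b),\qquad D_t(b,a)>D_t(b,y),\qquad D_t(y,b)>D_t(y,a).\tag{7}$$

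**Claim 1.** *If face $t$ has $d_t$ defective permutations, its scores sum to at least $-2d_t$. If it is neither constant nor cyclic, they sum to at least $2-2d_t$.*

*Proof.* On a constant face all scores vanish.

Suppose $w_{ta}=w_{tb}\ne w_{ty}$. The scores of $(t,a,b,y)$ and $(t,b,a,y)$ vanish, and those of $(t,y,a,b)$ and $(t,y,b,a)$ cancel. Since $D_t(a,b)=D_t(b,a)=0$, identity (6) shows that each of $(t,a,y,b)$ and $(t,b,y,a)$ has score $1$ unless it is defective. The sum is at least $2-2d_t$.

Suppose the three hypotheses are distinct. If $(t,a,b,y)$ is not defective and has score at most zero, then (6) gives

$$D_t(a,y)>\max\{D_t(a,b),D_t(b,y)\}.$$

So $(a,y)$ is the strictly largest off-diagonal entry in both its row and its column of the $3\times3$ matrix $D_t$. There are at most three such entries. If there are three, they form a permutation of three labels without fixed points. Such a permutation is a 3-cycle, which gives (7). The sum is therefore at least $6-2(3+d_t)$ in general, and at least $6-2(2+d_t)$ on a face that is not cyclic. □

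**Claim 2.** *If every face is constant or cyclic, then every face is constant.*

*Proof.* For $t\ne a$, let $(t,a,b,y)$ be the unique even permutation starting with $t,a$. Put

$$r_{ta}:=D_t(a,y)-D_t(a,b)=\ell(w_{ta},z_y)-\ell(w_{ta},z_b)-\Phi_{ty}+\Phi_{tb}.$$

The even permutations starting with $t$ are obtained from one another by rotating the last three labels. On a cyclic face, the three numbers $r_{ta}$ are thus all positive or all negative, and we call the face positive or negative accordingly. On a constant face they are zero.

The permutation $(a,t,y,b)$ is also even. Since $w_{ta}=w_{at}$, the losses cancel in

$$Q_{ta}:=r_{ta}+r_{at}=(\Phi_{tb}+\Phi_{ay})-(\Phi_{ty}+\Phi_{ab}).$$

Applying this formula to the even permutations $(b,y,t,a)$, $(t,b,y,a)$ and $(t,y,a,b)$ yields

$$Q_{ta}=Q_{by},\qquad Q_{ta}+Q_{tb}+Q_{ty}=0.\tag{8}$$

As $Q$ is symmetric, (8) holds for every naming of the four labels.

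Suppose face $t$ is positive and at most one face is negative. Choose two other faces $a,b$ that are not negative. Then $Q_{ta}>0$, $Q_{tb}>0$ and $Q_{ty}=Q_{ab}\ge0$, contradicting (8). So a positive face forces two negative faces. In the same way, a negative face forces two positive faces.

The only remaining nonconstant case has two positive faces $t,a$ and two negative faces $b,y$. Then $Q_{ta}>0>Q_{by}$, which again contradicts (8). □

If the six hypotheses are not all equal, some face is not constant. By Claim 2, some face is neither constant nor cyclic. Summing Claim 1 over the four faces gives (3). If all six are equal, every score vanishes and (3) is immediate. □

## C PROOF OF THEOREM 1

Draw $n-2$ background samples and four more points $z_1,\dots,z_4$, all i.i.d., together with the seed. Let $G$ be the regularizer plus the background losses. Let $w_{ta}$ be the output on the background samples together with $z_t,z_a$. This is well defined because the algorithm is symmetric.

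Each score has expectation $\mathrm{adv}$. Each permutation is defective with probability at most $2q$. The six hypotheses fail to be all equal with probability at least $p$. Taking expectations in (3),

$$24\,\mathrm{adv}\ge2p-96q.$$

For retained samples, apply Lemma 1 to the complementary configuration

$$\tilde w_{ta}:=w_{by},\qquad\tilde\ell:=-\ell,\qquad\tilde G:=G+\sum_{k=1}^4\ell(\cdot,z_k).$$

Its objectives are $\tilde F_{ta}=F_{by}$, so each permutation is again defective with probability at most $2q$. The score of $(t,a,b,y)$ is now $\operatorname{sgn}(\Delta(z_b)-\Delta(z_y))$ with $W=w_{yb}$ and $W_i'=w_{ya}$. Its expectation is $\mathrm{adv}_{\rm in}$, and the same bound follows. □

## D PROOF OF THEOREM 2

Let $P=P_{W,W_i',Z_i}$ and $Q=P_{W,W_i'}P_Z$. The event $E=\{w\ne w'\}$ has probability $p$ under both laws. With $\Delta=\ell(w',\cdot)-\ell(w,\cdot)$, define

$$g(w,w',z):=\mathbb E_Y\operatorname{sgn}\big(\Delta(z)-\Delta(Y)\big).$$

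Then $\mathbb E_P[g]=\mathrm{adv}$, and $g=0$ outside $E$.

Fix $(w,w')$, and let $C$ be the distribution function of $\Delta(Y)$. Take independent $Z\sim P_Z$ and $U$ uniform on $[0,1]$. The randomized rank

$$V:=2\big[(1-U)\,C(\Delta(Z)-)+U\,C(\Delta(Z))\big]-1$$

is uniform on $[-1,1]$, and $g=\mathbb E[V|Z]$. By Jensen's inequality,

$$\mathbb E_Z[g]=0,\qquad\mathbb E_Z[g^2]\le\tfrac13,\qquad\mathbb E_Z[e^{sg}]\le\frac{\sinh s}{s}\le e^{s^2/6}.$$

Lemma 2, applied to $sg-\frac{s^2}6\mathbb 1_E$, gives $I\ge s\,\mathrm{adv}-ps^2/6$. Choosing $s=3\,\mathrm{adv}/p$ proves the first bound in (4). If $I_{\chi^2}$ is finite, Cauchy–Schwarz gives the second:

$$\mathrm{adv}^2=\Big(\mathbb E_Q\Big[\Big(\frac{dP}{dQ}-1\Big)g\Big]\Big)^2\le\frac p3\,I_{\chi^2}.$$

For an ERM with $n\ge2$, Theorem 1 gives $\mathrm{adv}\ge p/12$, and the constants $1/96$ and $1/48$ follow.

Since $|g|\le1$, the laws $P(\cdot|E)$ and $Q(\cdot|E)$ are then at total variation distance at least $1/24$. Splitting the divergence over $E$ and its complement and using data processing,

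$$I_f\ge p\inf_{|u-v|\ge1/24}D_f\big(\mathrm{Bern}(u)\|\mathrm{Bern}(v)\big).$$

The infimum is positive by strict convexity, lower semicontinuity and compactness. □

## E PROOF OF THEOREM 3

Draw $n+2$ i.i.d. points and the seed, and train on every $n$-subset of indices. Remove ties as in Appendix B, simultaneously for all these hypotheses.

Each triple of indices determines three training sets, consisting of the other $n-1$ points and one point of the triple. For any fourth index $t$, these sets form face $t$ of a four-point configuration. The matrix $D_t$ of this face depends only on the triple, so we may speak of constant and cyclic triples.

By Claim 2, the four triples of a 4-set cannot all be cyclic. The fraction of cyclic triples is therefore at most $\pi_{n+2}$. No permutation is defective, so by Claim 1 the six scores of a triple sum to at least

$$2\big(\mathbb 1\{\text{not constant}\}-\mathbb 1\{\text{cyclic}\}\big).$$

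Averaging over triples and taking expectations gives $6\,\mathrm{adv}\ge2(p-\pi_{n+2})$. □

## F PROOF OF THEOREM 4

Under (5), $D_t(a,b)>0$ whenever $w_{ta}\ne w_{tb}$, so the proof of Claim 1 applies without removing ties. It shows that the scores of a nonconstant face sum to at least 2, unless the three hypotheses are distinct and three rotations $(a,b,y)$, $(b,y,a)$, $(y,a,b)$ all have score at most zero. In that case, adding the three inequalities given by (6) yields

$$D_t(a,y)+D_t(b,a)+D_t(y,b)\ge2\big(D_t(y,a)+D_t(a,b)+D_t(b,y)\big),$$

which contradicts (5). Hence $6\,\mathrm{adv}\ge2p$, and (4) gives the information bounds.

For the sufficient condition, let $v=W_i'-W\ne0$. The objective is $n\lambda$-strongly convex and $\|\nabla F_S(W_i')\|\le2L_1$, so $\|v\|\le2L_1/(n\lambda)$. By Taylor's theorem there are $\xi,\xi'$ on the segment between the two minimizers such that

$$x:=F_S(W_i')-F_S(W)=\tfrac12v^\top\nabla^2F_S(\xi)v,$$

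$$x':=F_{S'}(W)-F_{S'}(W_i')=\tfrac12v^\top\nabla^2F_{S'}(\xi')v.$$

Both are at least $\frac{n\lambda}2\|v\|^2$. Two positive semidefinite matrices of norm at most $L_2$ differ by at most $L_2$ in norm. Therefore

$$\|\nabla^2F_S(\xi)-\nabla^2F_{S'}(\xi')\|\le L_2+nL_3\|v\|\le L_2+\frac{2L_1L_3}\lambda<n\lambda.$$

It follows that $x-x'<\frac{n\lambda}2\|v\|^2\le x'$, which proves (5). □

## G CALCULATIONS FOR EXAMPLE 2

**The minimizer.** Let $s_1\le\dots\le s_n$ be the sorted sample, and first take $\eta=0$. Suppose $w$ first differs from $s$ in coordinate $j$. In $F_S(w)-F_S(s)$, the coefficients of $\epsilon,\dots,\epsilon^{j-1}$ vanish, and the coefficient of $\epsilon^j$ is

$$\sum_{k\ge j}s_k\mathbb 1\{s_k<w_j\}-\frac{w_j-s_j}{2N}.$$

This is at least $1/(2N)$ if $w_j<s_j$, and at least $1/2$ if $w_j>s_j$. There are finitely many pairs $(S,w)$. So for a small enough $\epsilon\le1/(2N)$, the sorted sample is always the unique minimizer. This persists for a small enough $0<\eta<\epsilon^n/2$. In particular, $p=1-1/N$.

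**The advantage.** Exchanging $Z_i$ and $Z_i'$ negates $\Delta$, so

$$\mathrm{adv}=\tfrac12\,\mathbb E\big[\operatorname{sgn}(\Delta(Z_i)-\Delta(Y))+\operatorname{sgn}(\Delta(Y)-\Delta(Z_i'))\big].\tag{9}$$

The bracket is invariant under this exchange. With probability $1-O(n^2/N)$ the $n+2$ points are distinct. Assume this, and let $a:=Z_i'<b:=Z_i$. Writing $w=W$ and $w'=W_i'$, we have

$$\Delta(z)=-\sum_j\epsilon^jz\,\mathbb 1\{w_j'\le z<w_j\}+\eta\big(\mathbb 1\{z=a\}-\mathbb 1\{z=b\}\big).$$

The nonempty intervals $[w_j',w_j)$ partition $[a,b)$ at the retained samples, and $\Delta(a)<\Delta(b)=-\eta$. There are three cases.

- If $Y\notin[a,b]$, then $\Delta(Y)=0>\Delta(b)$.
- If $Y$ lies in the first interval, then $\Delta(Y)<\Delta(a)$.
- If $Y$ lies in a later interval, then $\Delta(a)<\Delta(Y)<\Delta(b)$, by the bounds on $\epsilon$ and $\eta$.

The bracket in (9) is 2 in the last case and 0 otherwise. The last case occurs when $Y$ lies between $Z_i$ and $Z_i'$ but does not immediately follow the smaller of the two in the order of all $n+2$ points.

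This order is uniformly random. The probability of lying between is $1/3$. The probability of immediately following the smaller point is $2\cdot\frac1{n+2}\cdot\frac12$. Hence

$$\mathrm{adv}=\frac13-\frac1{n+2}+O(n^2/N).\qquad□$$

## H PROOF OF THEOREM 5

Write $Z,Z',W'$ for $Z_1,Z_1',W_1'$.

**Lower bound.** If $W\ne W'$, adding the two optimality inequalities gives $\Delta(Z)\ge\Delta(Z')$. Equality would require both $W\prec W'$ and $W'\prec W$. So $Z$ is not a minimizer of $\Delta$, and the pair $(W,W')$ excludes at least one value of $Z$. Hence $I\ge p\log\frac N{N-1}$.

For the upper bound, we make $Z$ and $Z'$ adjacent in the ordering by $\Delta$, and then hide the location of this adjacent pair.

### H.1 A Cyclic Matrix

Place $1,\dots,N$ on a directed cycle. Edge $j$ runs from $j$ to $j+1$ for $1\le j<N$, and edge $0$ runs from $N$ to $1$. An *arc* $(k,j)$ is a directed path with first edge $k$, last edge $j$, and between $1$ and $N-1$ edges. Give each of the $m=N(N-1)$ arcs a positive integer weight $\mu(k,j)$. Let $D(a,y)$ be the total weight of the arcs contained in the path from $a$ to $y$, with $D(a,a)=0$.

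Fix $a<b$, let $A$ be the edge set $\{a,\dots,b-1\}$, and put $\delta:=D(a,\cdot)-D(b,\cdot)$. Move the argument of $\delta$ across an edge $j$ whose head is neither $a$ nor $b$. If $j\notin A$, then $\delta$ increases by $\sum_{k\in A}\mu(k,j)$. If $j\in A$, it decreases by $\sum_{k\notin A}\mu(k,j)$. Also, $\delta(b)-\delta(a)=D(a,b)+D(b,a)$.

In decreasing order of $\delta$, the points are therefore

$$a-1,\dots,1,\ N,\dots,b,\ a,a+1,\dots,b-1.$$

The $N-1$ consecutive gaps are, in order:

1. $\sum_{k\in A}\mu(k,j)$ for $j=a-2,\dots,0$;
2. $\sum_{k\in A}\mu(k,j)$ for $j=N-1,\dots,b$;
3. the *marked gap* $D(a,b)+D(b,a)$, in position $N-b+a$;
4. $\sum_{k\notin A}\mu(k,j)$ for $j=a,\dots,b-2$.

Groups 1, 2 and 4 may be empty. No arc contributes to two gaps.

### H.2 Hiding the Marked Gap

Call an arc *wrapping* if it contains edge 0. We use two rankings of the arcs, listed from lowest to highest, with remaining ties resolved arbitrarily.

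- **Ranking I:** wrapping arcs with $k\ne0$, by increasing $j$; then nonwrapping arcs, by decreasing $j$; then arcs $(0,j)$, by increasing $j$.
- **Ranking II:** nonwrapping arcs, by decreasing $j$; then wrapping arcs, by decreasing starting vertex and, for equal starting vertices, by increasing $j$.

The *leader* of a gap is its highest-ranked arc. The *pattern* of a list of gaps is the relative order of its leaders. For $0\le h\le N-1$, let $\Pi_h$ be the pattern in which the first $h$ entries decrease, while the others increase and exceed all of the first $h$.

Under Ranking I, the leaders of groups 1 and 2 lie in the lowest and middle classes respectively. The remaining leaders are $(0,a-1),\dots,(0,b-2)$. The pattern is thus $\Pi_{a-1}$. As $b$ varies, the marked position takes each value in $\{a,\dots,N-1\}$ once.

Under Ranking II, the leaders of group 1 wrap and start at $a$. Those of group 2 do not wrap. The remaining leaders wrap, start at $b$, and have last edges $a-1,\dots,b-2$. The *reversed* list thus has pattern $\Pi_{N-a}$. Its marked position $b-a$ takes each value in $\{1,\dots,N-a\}$ once.

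Together, these two families give every pair consisting of an index $h$ and a position in $[N-1]$ exactly once. Their reversals do the same for the reversed patterns. Now choose the ranking, the pair $a<b$ and the direction of the list independently and uniformly. It follows that *the marked position is uniform on $[N-1]$ and independent of the pattern.*

Next take $e_1<\dots<e_m$ from Lemma 3, independently of these choices, and a large integer $K$. Given this sequence, assign the arc of rank $r$ an independent uniform weight in $[K^{e_r}]$. A gap whose leader has rank $r$ equals the leader's weight plus an integer of size at most $mK^{e_r-1}$. Conditioning on the other weights shows that the vector of gaps is within $Nm/K$ in total variation of the vector of leader weights.

By Lemma 3, the law of the latter vector is within $\varepsilon$ of a law that depends only on the pattern. So, up to total variation $\varepsilon+Nm/K$, the marked position is uniform and independent of the numerical gaps.

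### H.3 The Learning Problem

Let $\mathcal W=\mathbb Z_{\ge0}^N$ and $\ell(w,y)=w(y)$. The seed contains the random matrix $D$ above. Independently, it also contains a uniform permutation $\tau$ of $[N]$ and uniform vectors $u,v\in[B]^N$, for a large integer $B$. Define

$$w_z(y):=D(\tau z,\tau y)+u(y)+v(z).$$

These $N$ hypotheses are distinct, since their pairwise differences are nonconstant. Set $\rho(w_z,R)=-v(z)$, and set $\rho=B+1$ on all other hypotheses. On the sample $y$, the objective of $w_z$ is $D(\tau z,\tau y)+u(y)$. Thus $w_y$ is the unique minimizer, and $p=1-1/N$.

On the event $Z\ne Z'$, observing $(W,W')$ is equivalent to observing three objects: the pair $(W,\max\Delta)$, the ordering of the points by decreasing $\Delta$, and the vector of gaps. We consider them in turn.

- Given $(Z,Z',\tau,D)$, the pair $(W,\max\Delta)$ is an integer translate of $(u+v(Z)\mathbf 1,\ v(Z')-v(Z))$, by a vector bounded independently of $B$. The law of the untranslated pair does not depend on the conditioning. The translation can be absorbed into $u$ and $v(Z')$ at a total variation cost that vanishes as $B\to\infty$.
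- The pair $(\tau Z,\tau Z')$ is independent of $\tau$. Hence the ordering is uniform and independent of $(\tau Z,\tau Z',D)$.
- The gaps are those of Appendix H.2, in a uniformly random direction, and $Z$ is the point immediately above the marked gap.

On the event $Z=Z'$, we have $W=W'$. The same translation argument makes $W$ asymptotically independent of $Z$.

Choose $\varepsilon$ small, $K$ large, and then $B$ large. The law of $(Z,W,W')$ becomes arbitrarily close in total variation to a law with the following description. With probability $p$ the hypotheses differ, and given them $Z$ is uniform on $N-1$ points. Otherwise they coincide, and given them $Z$ is uniform on $N$ points. By Lemma 4, the information can be made arbitrarily close to $p\log\frac N{N-1}$. □
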